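# Learning and Refuting Mixtures of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture matrix completion (MMC) models a data matrix by letting each entry come from one of $K$ matrices of rank $r$. Its identifiability theory assumes that the model is true and the matrices are generic, and finds that mixing entries costs essentially no more than mixing columns. We drop both assumptions. We ask how many random columns are needed to learn subspaces that fit the other columns, or to discover that no such subspaces exist. The answer does not depend on the size of the matrix, and at fixed rank and small fixed accuracy it is $K^{2+o(1)}$. The lower bound already holds for rank one, with no missing entries and unlimited computation. When whole columns are mixed, $K^{1+o(1)}$ columns suffice. So in the worst case, mixing entries costs a further factor of essentially $K$.

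## 1 Introduction

Matrix completion models are often fitted on some of the data and then applied to the rest. In a recommender system, item factors are estimated from a panel of users (columns), and each later user is described in terms of those factors. This is only justified if the panel is so large that factors which fit it must also fit most other users.

**Related Work.** Low-rank matrix completion (LRMC) [2] places all columns in one subspace. High-rank matrix completion (HRMC) [3] places each column in one of $K$ subspaces. In 2018, Pimentel-Alarcón [1] introduced MMC, where the choice is made separately for each entry. He showed that generic mixtures are identifiable from $O(K\max\{r,\log d\})$ entries per column, where $d$ is the number of rows. This matches the rate for HRMC [4]. The conditions in [1, 4, 5] can also validate a fitted subspace, but they rely on genericity and use a number of columns that grows with $d$. Chen, Ma, Poor and Chen [6] study mixtures observed through Gaussian measurements.

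For arbitrary data, the closest work is on rank testing. Krauthgamer and Sasson [7] showed that $O(r/\epsilon)$ random rows and columns expose a complete matrix that is $\epsilon$-far from rank $r$. Balcan et al. [8] determined the non-adaptive query complexity up to logarithms. Srebro, Alon and Jaakkola [9] obtained generalization bounds for low-rank models by counting sign patterns, and these bounds grow with the dimensions. There are dimension-free sampling theorems for dense constraint problems over finite alphabets [10, 11, 12]. Cohen-Addad et al. [13] treat the case $K=1$ as such a problem over the reals, but their algorithm enumerates submatrices instead of sampling them. We know of no earlier dimension-free bound for MMC, and of no information-theoretic lower bound with an exponent of $K$ above one.

**Paper contributions.** We determine the exponent of $K$ in the number of columns that MMC needs. Below, $\tilde O$ hides logarithms of $Kr/\epsilon$.

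- **Dimension-free generalization.** For any matrix and any pattern of missing entries, subspaces that fit $\tilde O(K^2r^3/\epsilon^2)$ random columns fit all but an $\epsilon$ fraction of the matrix. For HRMC, $\tilde O(Kr^2/\epsilon^2)$ columns suffice.
- **Refutation is quadratic.** For every rank there is a complete matrix that differs from every mixture in a constant fraction of its entries, although $K^{2-o(1)}$ of its columns, chosen at random, almost always form an exact mixture.
- **Learning is quadratic.** Even when the data is a complete and exact mixture, no procedure can find subspaces with small error from $K^{2-o(1)}$ columns.

## 2 Motivating Applications

The question arises in the applications proposed in [1].

**Recommender Systems.** A shared account holds ratings from several types of users. Our results compare the panel needed when accounts are shared (MMC) with the panel needed when they are not (HRMC). They assume no genericity, which ratings on a discrete scale cannot satisfy.

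**Metagenomics.** Each sample mixes reads from an unknown number of organisms. A natural way to choose $K$ is to increase it until the samples can be fitted. Our results say how many samples guarantee that a value of $K$ which is wrong for the population will be rejected.

## 3 Problem Statement

Let $X$ be a real $d\times n$ matrix, possibly with missing entries. A *model* is a tuple $\mathbf U=(U^1,\dots,U^K)$ of real $d\times r$ matrices. Its error on a column $x$ is

$$\operatorname{err}(x,\mathbf U)=\min_{\theta^1,\dots,\theta^K\in\mathbb R^r}\ \frac1d\,\#\{i:\ x_i\text{ is observed and }x_i\ne (U^k\theta^k)_i\text{ for all }k\}.$$

The model *fits* $x$ if this error is zero. Let $\operatorname{err}(X,\mathbf U)$ be the average error over the columns, and let
$$\operatorname{dist}(X)=\min_{\mathbf U}\operatorname{err}(X,\mathbf U).$$
We call $X$ a *mixture* if $\operatorname{dist}(X)=0$. This means that each observed entry comes from one of $K$ matrices of rank at most $r$. For HRMC the definitions are the same, except that each column must use a single $k$.

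We observe $s$ columns of $X$, drawn uniformly with replacement, and consider two tasks.

- **Learning.** Given that $X$ is a mixture, output a model with small $\operatorname{err}(X,\mathbf U)$.
- **Refutation.** Given that $\operatorname{dist}(X)\ge\epsilon$, obtain a sample that is not a mixture.

### 3.1 The Subtleties of Counting Parameters

A sample of $s$ complete columns gives $ds$ equations in $Kr(d+s)$ unknowns. This suggests that about $Kr$ columns should suffice. But a column can fail in many entries while imposing only one independent condition on the model. The next example shows this for a general constraint problem between rows and columns.

**Example 1.** Let $F$ be a field of size $\Theta(D^4)$. Rows are elements $y\in F$, and columns are triples $(x,y_0,\tau)\in F\times F\times\{0,1\}$. Each row chooses a polynomial $g$, and each column a polynomial $f$, both of degree at most $D$. Their cell is satisfied if $f(y)=g(x)$ and $f(y_0)=\tau$.

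Two columns that differ only in $\tau$ need different polynomials, so at most $D$ rows satisfy both. Hence nearly half of all cells must fail.

Now take $(D+1)^2$ random columns. With probability $1-O(1/D)$, their prescribed values can be interpolated by one bivariate polynomial of degree at most $D$ in each variable. Its restrictions satisfy every cell of these columns. So choices of $O(D\log D)$ bits can hide a contradiction from $D^2$ columns.

Mixtures are far more constrained than this example. In rank one, a cell can only ask that one of $K$ products $u^k\theta^k$ equal a given number. Our main work is to produce the same effect with such cells.

**Remark 1.** Theorem 4.1 in the arXiv version of [12] states a sample size linear in the logarithm of the alphabet size. Example 1 shows that this dependence cannot hold for growing alphabets. We do not use that theorem.

## 4 Main Theoretical Results

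Throughout, $C$ denotes a sufficiently large absolute constant. All proofs are in Appendix A.

> **Theorem 1.** Let $X$ be any real matrix, with any pattern of missing entries. Let $0<\epsilon\le 1/2$ and $\Lambda=\log(2Kr/\epsilon)$. If
> $$s\ \ge\ C\,K^2r^3\Lambda^2/\epsilon^2,$$
> then with probability at least $1-\epsilon$, every model that fits the sampled columns has $\operatorname{err}(X,\mathbf U)<\epsilon$. For HRMC, the same holds when $s\ge C\,Kr^2\Lambda^2/\epsilon^2$.

Theorem 1 covers both tasks. If $X$ is a mixture, any exact fit of the sample generalizes. If $\operatorname{dist}(X)\ge\epsilon$, the sample has no exact fit.

The next two results show that the exponent of $K$ cannot be lowered. Put
$$s_K=K^2\exp\!\big(-C\sqrt{\log K\,\log\log K}\big).$$

> **Theorem 2.** There is an absolute constant $\epsilon_0>0$ with the following property. For every $r\ge1$ and $K\ge C$ there is a fully observed real matrix $X$ with $\operatorname{dist}(X)\ge\epsilon_0$, such that $s\le s_K$ random columns form a mixture with probability at least $0.98$.

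> **Theorem 3.** Let $r\ge 1$ and $K\ge C$. For every randomized procedure that reads $s\le s_K$ random columns and outputs a model $\hat{\mathbf U}$, there is a fully observed mixture $X$ with
> $$\mathbb E\operatorname{err}(X,\hat{\mathbf U})\ \ge\ \epsilon_0 .$$

Thus, for small constant accuracy and any $r=K^{o(1)}$, both tasks take $K^{2+o(1)}$ columns for MMC and at most $K^{1+o(1)}$ columns for HRMC.

## 5 Construction of the Hard Matrices

The rows will store polynomials with $K^{2-o(1)}$ coefficients, each matrix in the mixture holding at most one bit per row. A column asks one linear question about these polynomials. To do so, it divides the matrices into teams, and the teams read the same answer along parallel lines. A wrong answer forces errors in every team, yet the column uses up only one coefficient.

Reading a polynomial along lines goes back to Beaver and Feigenbaum [17]. Checking the result with a proof of proximity is the composition method of [14, 15]. Our contribution is to realize both by entries of low-rank matrices, in a way that is sound against arbitrary real factors.

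**Lists.** A *list matrix* has finitely many rows and columns, each side carrying rational probability weights. Every cell holds a nonempty list of real numbers, called *slots*.

A *strategy* assigns vectors $u_i^k,\theta_j^k\in\mathbb R^r$ to each row $i$, column $j$ and *component* $k\in[K]$. Component $k$ *hits* a slot of cell $(i,j)$ if the slot equals $\langle u_i^k,\theta_j^k\rangle$. The *loss* is the probability that a uniform slot of a random cell is not hit.

**Menus.** Let $G=\lfloor (K-1)/2\rfloor$. A *game* is a list matrix with $G$ *players*. Each player has a *menu* at every row and every column, consisting of two distinct nonzero vectors in $\mathbb Q_{\ge0}^r$.

A set of columns is *winnable* if one can choose a vector from every menu so that each nonzero slot in those columns is the inner product of some player's row and column choices.

**The frame.** The frame will force strategies to respect the menus. Add *anchor rows* and *anchor columns* to the game, uniformly weighted and with total weight $1/2$ on each side. Anchor row $i$ carries a vector $P_i=(P_i^g)_{g\in[G]}\in\mathbb R^{rG}$, and anchor column $j$ carries $Q_j=(Q_j^g)_{g\in[G]}\in\mathbb R^{rG}$. All their coordinates are algebraically independent over $\mathbb Q$.

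Each new cell has two slots per player $g$, and its $2G$ slots are distinct:

| | game column $j$ | anchor column $j$ |
|---|---|---|
| **game row $i$** | the list of the game | $\langle u,Q_j^g\rangle$ for $u$ in $g$'s menu at $i$ |
| **anchor row $i$** | $\langle P_i^g,\theta\rangle$ for $\theta$ in $g$'s menu at $j$ | $\pm\langle P_i^g,Q_j^g\rangle$ |

We use $n_0>32rG^2$ anchor columns. If there are $n'$ columns in all, we use more than $2rG(2G+1)^{Kn'}$ anchor rows.

**The local test.** Let $F$ be a field of characteristic two and size $q\ge4$, with trace $\operatorname{Tr}:F\to\{0,1\}$. Put $D=q/2$. Encode a pair $(\pi_1,\pi_2)$ of univariate polynomials of degree at most $D$ by the $2q^2$ bits
$$\operatorname{Tr}(\lambda\,\pi_\nu(t)),\qquad(\nu,t,\lambda)\in\{1,2\}\times F\times F .$$
For $\tau\in\{0,1\}\subset F$, let $\mathcal C_\tau$ consist of the encodings of pairs whose coefficients of $t^D$ sum to $\tau$.

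Distinct polynomials differ at $q/2$ or more points. At each such point, half of the values of $\lambda$ give different bits. So $\mathcal C_0$ and $\mathcal C_1$ are at relative Hamming distance at least $1/8$. Each is an affine subspace over $\mathbb F_2$, and so is recognized by a circuit of size $O(q^4)$.

**Lemma 1** (Proofs of proximity [14, 15]; see [16, Section 9]). *There are absolute constants $\omega\in\mathbb N$ and $0<\rho\le1$ such that the following holds. For every satisfiable Boolean circuit of size $S$ there is a CNF formula, on the inputs of the circuit and some auxiliary variables, with $S^{O(1)}$ clauses of at most $\omega$ literals each. Every accepted input extends to a satisfying assignment. Every assignment whose input is at relative distance $\delta$ from the accepted inputs violates at least a $\rho\delta$ fraction of the clauses.*

Let $\Psi_0,\Psi_1$ be such formulas for $\mathcal C_0,\mathcal C_1$, with common inputs and separate auxiliary variables. Let $L_0=q^{O(1)}$ be the product of $2q^2$ and their two numbers of clauses. Given a multiple $L$ of $L_0$, repeat clauses evenly so that each formula has $L$ of them.

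As in [18], we replace the variables by a set $V$ of *copies*. There is one copy for each occurrence of a variable in a clause. Each input $(\nu,t,\lambda)$ also gets $L/(2q^2)$ further copies, called *readers*. Thus $|V|\le(2\omega+1)L$. There are $L$ readers, which we identify with $\mathbb Z_L$.

A *round* is a numbered list of clauses on $V$ in which no copy occurs twice. We use two sorts.

- *Formula round $\tau$* is $\Psi_\tau$, written on the copies of its occurrences.
- A *consistency round* is random. For each variable, take a uniformly random maximum matching of its copies and order each pair at random. The pair $(\iota,\iota')$ gives the clause "$y_\iota=0$ or $y_{\iota'}=1$".

**Parameters.** Let $q$ be the least power of two above $\exp\sqrt{\log K\log\log K}$. Let $m$ be the largest integer with $(2\omega+1)L_0q^m\le G$, and put $Z=q^m$. Let $L$ be the largest multiple of $L_0$ with $(2\omega+1)LZ\le G$. Then
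$$LZ\le|V|Z\le G\le K\le4(2\omega+1)LZ.\tag{1}$$

Since $D<q$, the polynomials of total degree at most $D$ on $F^{2m}$ form a space of functions of dimension $M=\binom{D+2m}{2m}$. Fix a set $\mathcal A\subset F^m\times F^m$ of $M$ points on which they take arbitrary values. We have $Z\ge K/q^{O(1)}$ and $m\le\log K/\log q$, so
$$M\ \ge\ \frac{Z^2}{(4m)^{2m}}\ \ge\ K^2\exp\!\big(-O(\sqrt{\log K\log\log K})\big).\tag{2}$$

**The game.** Fix a nonempty set $\mathcal T\subset\mathcal A\times\mathcal A$ of *questions*. The players are the pairs $(\iota,b)\in V\times F^m$, together with $G-|V|Z$ idle players. Number the elements $h\in F^m$ as $\bar h\in\{0,\dots,Z-1\}$. Write $\mathbf 1$ for the all-ones vector and $\mathbf e_\xi$ for the standard basis vectors of $\mathbb R^r$. Every row menu not specified below is $\{3\cdot\mathbf 1,\,9\cdot\mathbf 1\}$.

*Columns.* A column consists of

- a question $(a_1,a_2)\in\mathcal T$, where $a_\nu=(v_\nu,w_\nu)$;
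- an answer $\tau\in\{0,1\}$;
- shifts $c\in F^m$ and $c'\in\mathbb Z_L$, and a coordinate $\xi\in[r]$.

All $n_1$ such columns have equal weight.

In a given column, the non-idle players form $Z$ *teams*, each with one player per copy. Team $h\in F^m$ contains $(\iota,h+tv_\nu)$ if $\iota$ is a reader of the input $(\nu,t,\lambda)$, and contains $(\iota,h)$ if $\iota$ is not a reader. A player in team $h$ has the column menu
$$\{2^{3\bar h+y}\,\mathbf e_\xi:\ y\in\{0,1\}\}.$$
So each team chooses an assignment $y\in\{0,1\}^V$. Idle players have the column menu $\{\mathbf e_\xi,2\mathbf e_\xi\}$.

*Check rows.* There is one row for each round. The two formula rounds have weight $1/4$ each. The consistency rounds share weight $1/4$ according to their probabilities.

If clause number $\ell$ contains the literal "$y_\iota=\beta$", then every player $(\iota,b)$ has the row menu $\{2^{3Z\ell-\beta}\,\mathbf 1,\ 3\cdot\mathbf 1\}$. Each cell has the slot
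$$2^{3(Z\ell+\bar h)}\quad\text{for each clause }\ell\text{ and each team }h,$$
and is padded with zeros to $|V|Z$ slots. As an exception, formula round $\tau$ has only zeros in the columns with answer $1-\tau$.

A product of menu vectors in a check row is either a multiple of $3$ or has the form $2^{3(Z\ell+\bar h)+y-\beta}$. Therefore:

$(\dagger)$ *A player can produce slot $(\ell,h)$ if and only if it is in team $h$ and its bit satisfies clause $\ell$.*

*Memory rows.* Let $N=3K^2n_1^{r+1}$. A memory row is a triple $(z,\zeta,\sigma)$, where $z\in F^m$, $\zeta\in\mathbb Z_L$, and $\sigma$ assigns a vector $\sigma_g\in[N]^r$ to each of the $LZ$ reader players $g$. These rows share weight $1/4$ equally. Reader player $g$ has the row menu
$$\{2^{-x}\sigma_g:\ x\in\{0,1\}\}.$$

Given a column, let $\iota=\zeta-c'$, a reader of some input $(\nu,t,\lambda)$. Let $h$ be the team with $z=h+c+tw_\nu$. The *intended player* of the cell is $g=(\iota,h+tv_\nu)$, and the cell has the single slot
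$$2^{3\bar h}\,\sigma_{g,\xi}.$$
The intended player produces this slot exactly when its row bit $x$ equals its column bit $y$.

We will use two balance properties. In a fixed column, the map $(z,\zeta)\mapsto g$ is a bijection onto the reader players. In a fixed memory row and a random column, the pair $(g,\xi)$ is uniform over its $LZr$ values, because $c$, $c'$ and $\xi$ are uniform.

## Appendix A: Proofs

### A.1 The upper bound

We use two published results.

**Lemma 2** (Rónyai, Babai and Ganapathy [19]). *A sequence of $p$ polynomials of degree at most $\Delta$ in $\nu$ variables has at most $\binom{p\Delta+\nu}{\nu}\le(p\Delta+1)^\nu$ patterns of zero and nonzero values.*

**Lemma 3** (Blumer, Ehrenfeucht, Haussler and Warmuth [20]). *Suppose a family of subsets of a finite probability space has at most $\Pi$ traces on any $2s$ points, and $s\ge8/\gamma$. The probability that some member of measure at least $\gamma$ contains none of $s$ independent samples is at most $2\Pi\,2^{-\gamma s/2}$.*

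A model has $Krd$ parameters, so a direct count would depend on $d$. We avoid this by judging the model on a few random rows, which appear only in the analysis.

**Proof of Theorem 1.** Let $I$ be a sample of $d'=\lceil C_1Kr\Lambda/\epsilon\rceil$ rows, drawn with replacement and independently of the columns. Here $C_1$ is a large constant.

First fix $\mathbf U$ and a column $x$ with $\operatorname{err}(x,\mathbf U)\ge\epsilon/2$. Every choice of $\theta^1,\dots,\theta^K$ leaves a set of unmatched rows of measure at least $\epsilon/2$. By Lemma 2, these sets have at most $(2d'+1)^{Kr}$ traces on $2d'$ rows. By Lemma 3,
$$\mathbb P_I(\mathbf U_I\text{ fits }x_I)\le1/4.\tag{3}$$

Next fix $I$, and consider the sets $\{j:\mathbf U_I\text{ does not fit column }j\text{ on }I\}$ as the $d'Kr$ entries of $\mathbf U_I$ vary. Fill missing entries with zeros. Whether a given column is fitted depends only on the ranks of the row-submatrices of $U^k_I$ and $[U_I^k\mid x_I]$. These ranks are determined by which minors vanish.

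For $2s$ columns there are at most $2sK(2d'+2)^{r+1}$ minors, each of degree at most $r$. By Lemma 2, the number $\Pi$ of traces satisfies
$$\log\Pi=O\big(d'Kr\,(r\Lambda+\log s)\big).\tag{4}$$

Call the column sample *misleading* if it is fitted by some $\mathbf U$ with $\operatorname{err}(X,\mathbf U)\ge\epsilon$. Choose such a $\mathbf U$ before drawing $I$. At least an $\epsilon/2$ fraction of all columns have error at least $\epsilon/2$. By (3) and Markov's inequality, with probability at least $1/2$, at least half of them are not fitted on $I$. In that case the columns not fitted on $I$ have measure at least $\epsilon/4$ and include no sampled column. Applying Lemma 3 for each fixed $I$ gives
$$\tfrac12\,\mathbb P(\text{misleading})\le2\Pi\,2^{-\epsilon s/8}.$$
By (4), the right side is at most $\epsilon/2$ for the stated $s$.

For HRMC, two counts improve. The unmatched sets have at most $K(2d'+1)^r$ traces, so $d'=\lceil C_1r\Lambda/\epsilon\rceil$ gives (3). Also, if $T$ is the set of observed rows of $x$ in $I$, then only the ranks of $U_T^k$ and $[U^k_T\mid x_T]$ matter. The rank of a real matrix $A$ is determined by which coefficients of the characteristic polynomial of $A^{\mathsf T}A$ vanish. So $2sK(2r+1)$ polynomials of degree at most $2r+2$ suffice, and $\log\Pi=O(d'Kr(\Lambda+\log s))$. The rest is unchanged. ∎

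### A.2 From games to matrices

The first lemma replaces lists by single entries.

**Lemma 4.** *Suppose every strategy for a list matrix has loss at least $\epsilon>0$. Then there is a fully observed real matrix $X$ with $\operatorname{dist}(X)\ge\epsilon/2$, each of whose columns lies over one list column, in proportion to the weights. If some strategy hits all slots in a set of list columns, then the columns of $X$ over that set form a mixture.*

**Proof.** Duplicate rows and columns so that the weights become uniform and the number $n$ of columns is large. This cannot lower the least loss, since keeping one random duplicate of each row and column preserves the loss in expectation.

Replace each row by all the rows obtained by choosing one slot from each of its cells. Repeat these so that every list row keeps an equal share. Call the result $X$. The last claim of the lemma follows by reusing the vectors of the strategy.

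Now fix the column vectors and a list row, and let $\ell$ be the maximum length of a list. By Lemma 2, the set of slots that are hit takes at most $(n\ell+1)^{Kr}$ values as the row vectors vary. For each value, the fraction of missed entries in a random choice of slots is an average of $n$ independent indicators. Its mean is the corresponding loss of the list row.

By Hoeffding's lemma and the maximal inequality, the expected minimum of these fractions is at least the minimum loss of the list row, less
$$\sqrt{Kr\log(n\ell+1)/(2n)}.$$
Take $n$ so large that this is below $\epsilon/2$, and average over the list rows. ∎

The next two lemmas describe the frame.

**Lemma 5.** *If a set of game columns is winnable, then some strategy for the framed game hits all slots in those columns and in all anchor columns.*

**Proof.** Give each player $g$ two components. The first uses the chosen menu vectors, with $P_i^g$ and $Q_j^g$ at the anchors. The second uses the other menu vector at each game column and the negative of the other menu vector at each game row, with $P_i^g$ and $-Q_j^g$ at the anchors.

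Together they hit both slots of $g$ in every new cell. The first components hit the nonzero game slots. One further component, identically zero, hits the zeros. This uses $2G+1\le K$ components. ∎

For the converse we label components by pairs $(g,\chi)\in[G]\times\{+1,-1\}$. A component $k$ with label $(g,\chi)$ is *tame at game row $i$* if $\chi u_i^k$ is in the menu of $g$ at $i$. It is *tame at game column $j$* if $\theta_j^k$ is in the menu of $g$ at $j$. Otherwise it is *wild* there. Unlabeled components are wild everywhere.

**Lemma 6.** *Let $\epsilon\ge1/K$, and let a strategy for the framed game have loss at most $\epsilon$. After a change of basis in each component, one can give distinct labels to some components so that, on average, at most $108\,\epsilon K$ components are wild at a game row. The same bound holds at a game column.*

**Proof.** In every new cell, credit each slot that is hit to one component that hits it. The slots are distinct, so no component is credited twice in a cell. On any collection of new cells with loss at most $4\epsilon$, the average number of uncredited components is at most
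$$K-2G(1-4\epsilon)\le6\epsilon K.\tag{5}$$

*Column vectors.* At least half of the anchor rows have loss at most $4\epsilon$. An anchor row has at most $(2G+1)^{Kn'}$ possible patterns of credits, so $rG$ of these rows share one pattern.

By (5), this pattern leaves on average at most $12\epsilon K$ components uncredited in an anchor column, and likewise in a game column. Call a component *good* if it is credited in at least $3/4$ of the anchor columns. At most $48\epsilon K$ components are not good.

Fix a good $k$, and let $S$ be the set of columns where the pattern credits it. For $j\in S$, its slot is $\langle P_i^{g_j},\vartheta_j\rangle$, where $\vartheta_j$ is a menu vector of a player $g_j$, or is $\pm Q_j^{g_j}$. Let $\hat\vartheta_j\in\mathbb R^{rG}$ equal $\vartheta_j$ in block $g_j$ and zero elsewhere. In our $rG$ rows,
$$\langle u_i^k,\theta_j^k\rangle=\langle P_i,\hat\vartheta_j\rangle\qquad\text{for all }j\in S.$$
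These $P_i$ form a basis. Hence there is a linear map $T:\mathbb R^r\to\mathbb R^{rG}$ with $T\theta_j^k=\hat\vartheta_j$ for all $j\in S$.

Some player $g$ occurs for $r$ anchor columns in $S$, and their vectors $Q_j^g$ are independent. So $T$ is an isomorphism onto block $g$. Every $\vartheta_j$ is nonzero, so $g_j=g$ throughout $S$. After a change of basis, $\theta_j^k=\vartheta_j$ on $S$. In particular, $\theta_j^k=\chi_jQ_j^g$ with $\chi_j=\pm1$ on the anchor columns in $S$.

Give $k$ the label $(g,\chi)$ if $\chi_j=\chi$ for more than half of all anchor columns. Each slot is credited only once, so labels are distinct.

*Row vectors.* The cells of game rows and anchor columns have loss at most $4\epsilon$. By (5), in a random game row $i$, on average at most $48\epsilon K$ components are credited in fewer than $7/8$ of the anchor columns. Let $k$ be good and not one of these. For at least $5n_0/8$ anchor columns $j$,
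$$\langle\chi_ju_i^k,Q_j^g\rangle=\langle u',Q_j^{g'}\rangle$$
for some player $g'$ and some $u'$ in its menu at $i$.

There are $4G$ choices of $(\chi_j,g',u')$, and each gives a linear equation in $Q_j$. A nontrivial equation holds for fewer than $rG$ columns. As $4rG^2<n_0/8$, more than $n_0/2$ columns satisfy a trivial one, meaning that $g'=g$ and $\chi_ju_i^k=u'$. Menu vectors are nonnegative and nonzero, so all these columns have the same sign $\chi_j$. Thus $k$ is labeled, and it is tame at $i$.

It follows that on average at most $96\epsilon K$ components are wild at a game row. In particular, at most $96\epsilon K$ are unlabeled. A labeled component is tame at every game column in its set $S$. So the average at a game column is at most $96\epsilon K+12\epsilon K$. ∎

### A.3 Analysis of the game

**Lemma 7.** *A set $J$ of game columns is winnable if there are functions $\varphi_1,\varphi_2:\mathcal A\to F$ with $\varphi_1(a_1)+\varphi_2(a_2)=\tau$ for every column in $J$.*

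**Proof.** Extend $\varphi_\nu$ to a polynomial of total degree at most $D$ on $F^{2m}$. Let $f_\nu(t,b,z)$ be the homogeneous polynomial of degree $D$ with $f_\nu(1,\cdot,\cdot)=\varphi_\nu$. In memory row $(z,\zeta,\sigma)$, a player $(\iota,b)$ reading the input $(\nu,t,\lambda)$ chooses
$$x=\operatorname{Tr}\big(\lambda f_\nu(t,b,z)\big).$$
In check rows, players choose the power of two whenever it is offered. None of these choices depends on the column.

Fix a column in $J$ and a team $h$. The bits stored for this team's readers, in the cells where they are intended, encode the polynomials
$$\pi_\nu(t)=f_\nu\big((0,h,h+c)+t\,(1,v_\nu,w_\nu)\big),\qquad\nu=1,2.$$
By homogeneity, the coefficient of $t^D$ in $\pi_\nu$ is $\varphi_\nu(a_\nu)$, for every team. So the encoding lies in $\mathcal C_\tau$.

Extend it to a satisfying assignment of $\Psi_\tau$, set the other auxiliary variables to zero, and give every copy the value of its variable. These choices produce all memory slots. They also satisfy formula round $\tau$ and every consistency round, so by $(\dagger)$ they produce all nonzero check slots. ∎

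We next show that a team cannot give both answers cheaply. For $y\in\{0,1\}^V$, let $A_\tau(y)$ be the number of violated clauses in formula round $\tau$. Let $B(y)$ be the expected number in a consistency round.

**Lemma 8.** *If $y^0,y^1\in\{0,1\}^V$ differ on exactly $H$ readers, then*
$$H+\sum_{\tau=0,1}\big(A_\tau(y^\tau)+B(y^\tau)\big)\ \ge\ \rho L/64 .$$

**Proof.** Suppose a variable has $p\ge2$ copies, of which $\mu\le p/2$ disagree with the majority. Its contribution to $B$ is
$$\lfloor p/2\rfloor\,\frac{\mu(p-\mu)}{p(p-1)}\ \ge\ \frac\mu4 .$$
So at most $4B$ copies disagree with their majority, and the majority assignment violates at most $A_\tau+4B$ clauses of $\Psi_\tau$.

By Lemma 1, the input of the majority assignment is within relative distance $(A_\tau+4B)/(\rho L)$ of a word in $\mathcal C_\tau$. Hence $y^\tau$ differs from that word on at most
$$4B+(A_\tau+4B)/\rho\ \le\ 8(A_\tau+B)/\rho$$
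readers. The two words differ on at least $L/8$ readers, and the triangle inequality gives the claim. ∎

**Lemma 9.** *Let $\epsilon_*=\rho/(10^6(2\omega+1))$, and let $K\ge1/\epsilon_*$. For every $\mathcal T$, every strategy for the framed game has loss greater than $\epsilon_*$.*

**Proof.** Suppose a strategy has loss at most $\epsilon=\epsilon_*$. Apply Lemma 6 and put $\eta=108\epsilon$. The loss within the game is at most $4\epsilon$.

Define the column bit $y$ of a player $g$ to be the menu choice of the component labeled $(g,+1)$, if that component exists and is tame at the column. Otherwise set the bit to zero. Define the bits $x$ in memory rows in the same way. A component of sign $-1$ that is tame at both a row and a column takes a negative value there, so it hits no game slot.

*Check rows.* For a column $j$ with answer $\tau$, let $R(j)$ be the sum of $A_\tau+B$ over its teams. If team $h$ violates clause $\ell$ in one of these rounds, then by $(\dagger)$ the slot $(\ell,h)$ is either missed or hit by a component that is wild at the row or at the column.

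A component hits at most one nonzero slot in a cell, and a cell has at most $K$ slots. The two formula rounds and the consistency rounds each have weight $1/4$. Adding the contributions of missed slots, wild components at rows, and wild components at columns gives
$$\mathbb E_jR(j)\le16\epsilon K+4\eta K+3\eta K.\tag{6}$$

*Memory rows.* Let $W(j)$ be the number of pairs $(z,\zeta)$ whose intended player $g$ has $x\ne y$, averaged over $\sigma$. When $x\neq y$, one of four things happens.

1. *The slot is missed.* This contributes at most $16\epsilon LZ\le16\epsilon K$ to $\mathbb E_jW(j)$.

2. *It is hit by a component of player $g$ that is tame at the row.* That component must be wild at the column. Each player is intended for at most one pair $(z,\zeta)$ in a column, so this contributes at most $\eta K$.

3. *It is hit by a component of another player that is tame at the row.* Such a component has two possible values in the cell, and neither depends on $\sigma_{g,\xi}$. So it hits with probability at most $2/N$. This contributes at most $2K^2/N$.

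4. *It is hit by a component that is wild at the row.* Fix $(z,\zeta)$, a component $k$, and $r+1$ columns with distinct pairs $(g,\xi)$. Their vectors $\theta_j^k$ satisfy a nontrivial linear relation. If one row vector hits all $r+1$ slots, the slots satisfy the same relation. This has probability at most $1/N$ over $\sigma$.

   Hence, except with probability $Kn_1^{r+1}/N$, every component hits slots for at most $r$ pairs $(g,\xi)$. These pairs account for at most a $1/(LZ)$ fraction of the columns. On average at most $4\eta K$ components are wild at a memory row. Summing over the $LZ$ pairs $(z,\zeta)$, this case contributes at most $4\eta K+K^2n_1^{r+1}/N$.

By the choice of $N$,
$$\mathbb E_jW(j)\le16\epsilon K+5\eta K+1.\tag{7}$$

*Comparing the two answers.* Pair the columns $j_0,j_1$ that differ only in $\tau$. They have the same teams and the same intended players. If a reader player has different bits in the two columns, then for every $\sigma$ one of them disagrees with its stored bit. So at most $W(j_0)+W(j_1)$ reader players differ. Summing Lemma 8 over the $Z$ teams and using (1),
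$$\sum_{\tau=0,1}\big(W(j_\tau)+R(j_\tau)\big)\ \ge\ \frac{\rho LZ}{64}\ \ge\ \frac{\rho K}{256(2\omega+1)}.$$
By (6), (7) and $1\le\epsilon K$, the left side has average at most $2658\,\epsilon K$. Since $2658\cdot256<10^6$, this contradicts the choice of $\epsilon_*$. ∎

### A.4 The lower bounds

Put $\epsilon_0=\epsilon_*/4$. By (2), a large enough $C$ ensures that $s_K\le\epsilon_*M/2\le M/10$.

**Proof of Theorem 2.** Take $\mathcal T=\mathcal A\times\mathcal A$. Lemmas 9 and 4 give a fully observed $X$ with $\operatorname{dist}(X)\ge\epsilon_*/2$.

View the questions of the sampled game columns as independent uniform edges between two copies of $\mathcal A$. There are at most $s$ of them. Counting a repeated edge as a cycle of length two, the expected number of cycles is at most
$$\sum_{\ell\ge1}s^{2\ell}M^{2\ell}M^{-4\ell}=\sum_{\ell\ge1}(s/M)^{2\ell}\le\frac1{99}.$$
If there is no cycle, the equations $\varphi_1(a_1)+\varphi_2(a_2)=\tau$ can be solved by fixing one value in each tree and following its edges. By Lemmas 7, 5 and 4, the sample is then a mixture. ∎

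**Proof of Theorem 3.** Take $\mathcal T=\{(a,a):a\in\mathcal A\}$, and let $X$ be given by Lemmas 9 and 4. For $\varphi:\mathcal A\to\{0,1\}$, form $X_\varphi$ from $X$ as follows. Keep the columns that lie over anchors. Among the columns with question $(a,a)$, delete those with answer $1-\varphi(a)$ and duplicate the others. By Lemma 7 with $\varphi_1=\varphi$ and $\varphi_2=0$, together with Lemmas 5 and 4, each $X_\varphi$ is a mixture.

Choose $\varphi$ uniformly and run the procedure on $X_\varphi$. Condition on its random bits, on the sampled columns, and on their questions and answers. This fixes $\hat{\mathbf U}$, and leaves $\varphi$ uniform on all but at most $s$ points of $\mathcal A$.

The anchors and the unseen questions therefore contribute as much to the expected error on $X_\varphi$ as they contribute to $\operatorname{err}(X,\hat{\mathbf U})$. The seen questions occupy at most a fraction $s/(2M)$ of the columns of $X$. Hence
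$$\mathbb E\operatorname{err}(X_\varphi,\hat{\mathbf U})\ \ge\ \operatorname{dist}(X)-\frac{s}{2M}\ \ge\ \frac{\epsilon_*}{4}=\epsilon_0 .$$
Some $\varphi$ attains at least this average. ∎

## Appendix B: More about our Assumptions

Theorem 1 assumes only that columns are sampled at random. It is an information-theoretic statement, and does not give an efficient way to fit the sample.

Theorems 2 and 3 are worst-case results for exact agreement of real entries. Their matrices are very large and far from generic, so they do not conflict with the identifiability results of [1]. Theorem 3 concerns procedures that output $K$ subspaces of dimension at most $r$. It does not rule out learning from fewer columns with a larger model.

We have determined the exponent of $K$, but not the remaining factor $K^{o(1)}$. We also make no claim that the powers of $r$ and $\epsilon$ in Theorem 1 are optimal.
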